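\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\calM}{\mathcal M}
\newcommand{\calH}{\mathcal H}
\newcommand{\calD}{\mathcal D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\title{How Slowly Must a Frozen-Time Controllable System Vary?\\ The Worst-Case Exponent for Data-Driven and Preview Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, to leading order in the exponent, how slowly a discrete-time linear system must vary for frozen-time controllability to guarantee stabilization. The system is noise-free, its state is measured, and $[A(t)\ B(t)]$ has norm at most $a>1$ and distance at least $\delta$ from the uncontrollable pairs. For fixed $a$ and $\delta\to0$, in the worst case over all dimensions, the largest Lipschitz constant tolerated by a controller that knows the matrices $h$ steps ahead is
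\[
\exp\big(-(J(a^2-h\delta^2)+o(1))/\delta^2\big).
\]
Here $J(s)=\frac12(s\ln s-s+1)$ for $s\geq1$, and $J(s)=0$ otherwise. The tolerance changes from exponentially small to polynomial at a preview of $(a^2-1+o(1))/\delta^2$ steps. If the dimensions are $\exp(o(\delta^{-2}))$, a controller that sees only input-state data attains the exponent of $h=0$, using a nonconvex model selection step. We also give a condition on the data under which the matrix inequalities of an existing online scheme are feasible.
\end{abstract}

\section{Introduction}
A standard way to control a linear time-varying (LTV) system is to design for the current matrices and to redesign when they have moved. This succeeds if the variation is slow enough, both for known plants \cite{Desoer} and in adaptive control \cite{MG}. The admissible speed is usually expressed through Lyapunov matrices or other products of a particular design. It is then hard to tell whether a small bound reflects the method or the plant.

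The same issue arises in online data-driven control. In \cite{LCE}, Liu, Chen and Eising assume Lipschitz matrix trajectories and frozen-time controllability. Their online data-driven adaptive control (ODDAC) periodically seeks one gain for a Minkowski sum $\Sigma_i\oplus\Sigma^D$, whose first term accounts for the unknown present matrices and whose second term accounts for their future motion. Stability is proved under the hypothesis that certain linear matrix inequalities (LMIs) remain feasible, which is expected for slow variation. In \cite{IP}, the updates are event-triggered, and the stability conditions restrict the speed implicitly. In \cite{YGW}, convex body chasing is used for plants in a known polytope, with constants determined by the worst model in it. Certainty-equivalent and predictive designs are studied in \cite{BKDZ,XBA}. For matrices that are revealed online, \cite{Qu} uses predictions to handle underactuation. To our knowledge, the best speed achievable under a given controllability margin has not been determined in any of these settings.

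A natural margin is the distance to uncontrollability \cite{Eising}, which uses the same norm as the Lipschitz condition in \cite{LCE}. For time-invariant systems, it is related to the Gramian in \cite{BL}. The closest quantitative results are \cite{TP,TZMMP}. Under this margin or a related coupling condition, they bound the difficulty of learning a time-invariant system exponentially in the controllability index, and they construct hard examples from chains of states. The constants in their exponents are not matched. A Hautus-type test for non-autonomous evolution equations is developed in \cite{HHO}, but it concerns controllability of a known system.

This paper asks how much drift the assumptions of \cite{LCE} permit once controllability is quantified, and which of the two summands is responsible for the limit. We fix a norm bound, let the margin tend to zero, and take the worst case over dimensions. We then find the exact exponent of the tolerable drift for every length of preview. The converse holds for all deterministic controllers, including nonlinear ones. The result points to the second summand: exact knowledge of the present matrices does not improve the exponent unless the dimension is exponentially large, whereas a sufficiently long preview reduces it to zero.

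\textit{Notation.} $\N$ is the set of non-negative integers. We write $|\cdot|$ for the Euclidean norm, also of stacked vectors, and $\Vert\cdot\Vert$ for the induced norm. The vectors $e_k$ form the standard basis, $\mathbf 1$ denotes an indicator, and $\succeq$ is the semidefinite order. Constants in $O(\cdot)$ depend only on the norm bound $a$.

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:tools} derives finite responses and robust gains from the margin. Section~\ref{sec:main} presents the main theorem, the controllers and the converse. Section~\ref{sec:num} evaluates the bounds in an example, and Section~\ref{sec:con} lists open questions. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
We study the system
\begin{equation}\label{sys}
x(t+1)=A(t)x(t)+B(t)u(t)=\Theta(t)z(t),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $\Theta:=[A\ B]$ and $z:=(x,u)$. The first assumption is that of \cite{LCE}.

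\begin{assumption}[Bounded drift]\label{ass:L}
$\Vert\Theta(t+1)-\Theta(t)\Vert\leq L$ for all $t\in\N$.
\end{assumption}

Fix $0<\delta<1<a$. Let $\calM$ be the set of real matrices $\Theta=[A\ B]$ such that $\Vert\Theta\Vert\leq a$ and
\begin{equation}\label{hautus}
|(A^\top-sI)\phi|^2+|B^\top\phi|^2\geq\delta^2|\phi|^2
\end{equation}
for all $s\in\C$ and $\phi\in\C^n$. By \cite{Eising}, \eqref{hautus} says that every uncontrollable complex pair is at distance at least $\delta$ from $\Theta$.

\begin{assumption}[Frozen-time margin]\label{ass:M}
$\Theta(t)\in\calM$ for all $t\in\N$.
\end{assumption}

This is a uniform version of the controllability assumption in \cite{LCE}, where neither $a$ nor $\delta$ is prescribed. A trajectory satisfying both assumptions is called \emph{admissible}.

Control laws are deterministic and may depend on $n,m,a,\delta,L$. A law has \emph{preview} $h\in\N$ if $u(t)$ is a function of $x(0),\dots,x(t)$ and $\Theta(0),\dots,\Theta(t+h)$. It is \emph{data-driven} if it uses only the measured states and its own past inputs. A law \emph{tolerates} $L$ if there are $c_1,c_2>0$ and $c_3\geq0$ such that
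\begin{equation}\label{pges}
|x(t)|\leq c_1\exp(-c_2t)|x(0)|+c_3
\end{equation}
for all admissible trajectories, all $x(0)$ and all $t$. This is the practical stability notion of \cite{LCE}. All laws constructed below achieve $c_3=0$.

\begin{problem}[Tolerable drift]\label{prob}
Find the supremum $L_h$ of all $L$ that are tolerated, for every $n$ and $m$, by some law with preview $h$. Find also the supremum $L^{\rm dd}_d$ of all $L$ that are tolerated, whenever $n+m\leq d$, by some data-driven law.
\end{problem}

\section{Finite responses and robust gains}\label{sec:tools}
In this section we turn \eqref{hautus} into an inequality for sequences, and then into control signals and feedback gains. None of the bounds depends on $n$ or $m$.

\subsection{A weighted form of the Hautus test}
Define
\[
\kappa:=\lceil a^2/\delta^2\rceil+1,\qquad \mu:=a^2/\kappa,\qquad g_k:=\sqrt{\mu k}.
\]
Let $R$ be the least positive integer such that
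\begin{equation}\label{defR}
\prod_{j=1}^R(1+j/\kappa)\geq4\kappa^2,
\end{equation}
and set
\begin{equation}\label{defN}
N:=\kappa+R+1,\qquad
\Omega_h:=\prod_{k=1}^{N-1-h}\max\{1,g_k\}.
\end{equation}
Empty products equal one. For small $\delta$, the horizon $N$ is approximately $a^2/\delta^2$.

\begin{lemma}[Weighted Hautus inequality]\label{lem:gauss}
Let $[A\ B]\in\calM$, $v=(v_0,\dots,v_{N-1})\in(\R^n)^N$ and $v_N:=0$. Then
\begin{multline}\label{weighted}
\sum_{k=0}^{N-1}\Big(|A^\top v_k-g_{k+1}v_{k+1}|^2+|B^\top v_k|^2\Big)\\
\geq(\delta^2-\mu)|v|^2\geq\frac{a^2}{\kappa^2}|v|^2.
\end{multline}
\end{lemma}

Averaging \eqref{hautus} over a circle would give an inequality with a constant weight. We average over a complex Gaussian instead, using the classical calculus of \cite{Bargmann}. This lets the squared weight grow by almost $\delta^2$ per step. By duality, a disturbance that is announced in advance can then be removed in finite time, at a cost that decreases with the notice given.

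\begin{proposition}[Finite responses]\label{prop:resp}
Let $\Theta(\cdot)$ be admissible with $L\leq aN^{-3}$. Given $h\in\N$, put
\[
h':=\min\{h,\,N-1-\lfloor1/\mu\rfloor\}.
\]
For every $w\in\R^n$ there is a solution of
\begin{equation}\label{resp}
x(t+1)=\Theta(t)z(t)+\mathbf 1_{t=h'}\,w,\qquad0\leq t<N,
\end{equation}
with $x(0)=x(N)=0$ and
\begin{equation}\label{respbound}
\Big(\sum_{t=0}^{N-1}|z(t)|^2\Big)^{1/2}\leq\frac{N^2\Omega_h}{a}\,|w|.
\end{equation}
\end{proposition}

\subsection{Feedback gains and feasibility of the LMIs}
Set
\begin{gather*}
\beta:=1-\frac1N,\qquad \lambda:=1-\frac1{2N},\\
\sigma:=6N^4\Omega_0^2,\qquad r:=(2N\sigma)^{-1/2},
\end{gather*}
so that $\lambda=\beta+\sigma r^2$.

\begin{proposition}[A robust gain for each model]\label{prop:gain}
For each $\Theta\in\calM$ there are matrices $K=K(\Theta)$ and $P=P(\Theta)$ such that $I\preceq P\preceq\sigma I$ and, with $G:=[I\ K^\top]^\top$,
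\begin{equation}\label{bellman}
P=G^\top G+\beta^{-1}(\Theta G)^\top P\,\Theta G.
\end{equation}
Moreover, for all $x,y\in\R^n$,
\begin{equation}\label{contract}
|y-\Theta Gx|\leq r|Gx|\ \Longrightarrow\ y^\top Py\leq\lambda x^\top Px.
\end{equation}
\end{proposition}

Thus one gain and one Lyapunov matrix serve the whole ball of radius $r$ around $\Theta$. We apply this to ODDAC, which updates its gain at the times $iT$ from a window of $T^W<T$ samples. Let $Z_i$ and $X_i^+$ have the columns $z(t)$ and $x(t+1)$, respectively, for $iT-T^W\leq t<iT$, and let
\[
\pi_i:=L^2\sum_{k=1}^{T^W}k^2|z(iT-k)|^2.
\]
After a Schur complement, the LMI of \cite[Proposition~III.1]{LCE} asks for $Q=P_i^{-1}\succ0$, $G=[I\ K_i^\top]^\top$ and $\alpha_1,\alpha_2\geq0$ such that
\begin{align}
&\lambda\xi^\top Q\xi-|Q^{1/2}G^\top(\eta_1+\eta_2)|^2\nonumber\\
&\quad+\alpha_1\big(|(X_i^+)^\top\xi-Z_i^\top\eta_1|^2-\pi_i|\xi|^2\big)\nonumber\\
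&\quad+\alpha_2\big(|\eta_2|^2-L^2T^2|\xi|^2\big)\geq0\label{lmi}
\end{align}
for all $\xi\in\R^n$ and $\eta_1,\eta_2\in\R^{n+m}$. The scheme also requires
\begin{equation}\label{side}
\sigma_1I\preceq P_i\preceq\sigma_2I,\qquad P_i\preceq(\hat\lambda/\lambda)^TP_{i-1}.
\end{equation}

\begin{corollary}[Feasibility of an ODDAC update]\label{cor:lmi}
Let $\Theta(\cdot)$ be admissible. Take $\lambda$ as above, $\hat\lambda=\sqrt\lambda$, $\sigma_1=1$, $\sigma_2=\sigma$ and $T\geq4N\ln\sigma$. Suppose that $Z_iZ_i^\top\succeq\rho I$ for some $\rho>0$ and that
\begin{equation}\label{datacond}
8\pi_i/\rho+2L^2T^2\leq r^2.
\end{equation}
Then \eqref{lmi} and \eqref{side} are jointly feasible for every $P_{i-1}\succeq I$.
\end{corollary}

\begin{remark}[The data condition]
We do not claim that the bounded exciting signal of \cite{LCE} enforces \eqref{datacond}. The data-driven law in Section~\ref{sec:dd} needs no such condition.
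\end{remark}

\section{Drift limits and control algorithms}\label{sec:main}
We now state the answer to Problem~\ref{prob}, followed by the three constructions on which it rests.

\subsection{The tolerable drift}
Define
\[
J(s):=\frac12\int_1^{\max\{1,s\}}\ln y\,dy,\qquad
\omega:=\frac{\sqrt{\ln(1/\delta)}}{\delta}.
\]

\begin{theorem}[Exact exponent]\label{thm:main}
For every $a>1$ there are $C,\delta_0>0$ such that the following hold, under Assumptions~\ref{ass:L} and~\ref{ass:M}, for all $\delta\in(0,\delta_0)$.
\begin{enumerate}
\item[(i)] For every $h\in\N$,
\[
\Big|\ln\frac1{L_h}-\frac{J(a^2-h\delta^2)}{\delta^2}\Big|\leq C\omega.
\]
\item[(ii)] If $h\geq(a^2-1)/\delta^2+C\omega$, then $L_h\geq\delta^8/C$.
\item[(iii)] For every $d\geq a^2/\delta^2+1$,
\[
-C\omega\leq\ln\frac1{L_d^{\rm dd}}-\frac{J(a^2)}{\delta^2}\leq C\omega+\frac32\ln d.
\]
\end{enumerate}
\end{theorem}

Since $\omega=o(\delta^{-2})$, parts (i) and (ii) identify $(a^2-1)/\delta^2$ as the critical preview. Any fixed fraction of it less than one leaves the tolerance exponentially small, and any fixed multiple greater than one makes it at least polynomial. Part (iii) shows that data alone achieve the exponent of a controller that is told $\Theta(t)$ at time $t$, as long as $\ln d=o(\delta^{-2})$.

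\subsection{Control with preview}
The controller superposes finite responses, in the manner of system level synthesis \cite{SLS}. Each response is planned as if the plant stopped moving at the end of the preview. The resulting error becomes known $h'$ steps before it acts, so a later response can remove it.

For $\tau\in\N$, the trajectory
\[
\Theta^\tau(t):=\Theta(\min\{t,\tau+h'\})
\]
is admissible and is known at time $\tau$. Given $w_\tau$, apply Proposition~\ref{prop:resp} to $\Theta^\tau(\tau+\cdot)$ and $w=w_\tau$. Shift the response to start at time $\tau$, extend it by zero, and call it $z^\tau=(x^\tau,u^\tau)$. The control law is
\begin{subequations}\label{law}
\begin{align}
w_0&:=A(h')\cdots A(0)x(0),\\
w_\tau&:=\sum_{j<\tau}\big(\Theta(\tau+h')-\Theta(j+h')\big)z^j(\tau+h'),\label{wrec}\\
u(t)&:=\sum_{\tau\leq t}u^\tau(t),
\end{align}
\end{subequations}
where \eqref{wrec} applies for $\tau\geq1$. Each step requires one linear least-norm problem.

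\begin{proposition}[Stability with preview]\label{prop:preview}
The law \eqref{law} has preview $h$ and tolerates every $L\leq a/(N^4\Omega_h)$.
\end{proposition}

This law reads the state only at $t=0$. Restarting it every $T$ steps, with $c_1\exp(-c_2T)\leq1/2$, gives a sampled feedback with the same tolerance.

\subsection{Control from data}\label{sec:dd}
Algorithm~\ref{alg} keeps a model until it makes a poor prediction, and then selects another one that agrees with the stored samples. The use of consistent models and a count of their failures follows ideas in \cite{Ho}. The count uses a standard determinant argument, as in \cite{AS}. The optimal exponent comes from Proposition~\ref{prop:gain}.

Let $\nu:=r^2/(32a^2)$, let $\ell$ be the least positive integer with $2^\ell>1+\ell/\nu$, and set
\begin{align*}
M&:=(n+m)\ell,\\
T&:=M+\big\lceil2N\big(M\ln(\sigma a^2)+1\big)\big\rceil.
\end{align*}

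\begin{algorithm}[ht]
\caption{Control by model rejection}\label{alg}
\begin{algorithmic}[1]
\State Choose any $\hat\Theta\in\calM$
\For{$t=0,1,2,\dots$}
\State If $t$ is a multiple of $T$, set $\calD\gets\emptyset$
\State Apply $u(t)=K(\hat\Theta)x(t)$ and measure $x(t+1)$
\If{$|x(t+1)-\hat\Theta z(t)|>r|z(t)|$}\label{line:test}
\State $\calD\gets\calD\cup\{t\}$
\State Choose $\hat\Theta\in\calM$ such that, for all $j\in\calD$,\label{line:select}
\Statex\hspace{4em}$|x(j+1)-\hat\Theta z(j)|\leq LT|z(j)|$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Stability from data]\label{prop:dd}
Along every admissible trajectory, Line~\ref{line:select} is always feasible. Algorithm~\ref{alg} tolerates every $L\leq r/(6T\sqrt M)$, whichever feasible models are chosen.
\end{proposition}

Neither an initial stabilizing gain nor an exciting signal is needed. However, Line~\ref{line:select} is a nonconvex problem, and we make no claim about its computational cost.

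\subsection{A converse for all controllers}
Define
\begin{gather*}
\bar\mu:=(\delta+\delta^2)^2,\qquad
\bar n:=\lfloor(a-\delta^2)^2/\bar\mu\rfloor,\\
\bar g_k:=\sqrt{\bar\mu k},\qquad
\bar\Omega_h:=\prod_{k=1}^{\bar n-h-2}\max\{1,\bar g_k\}.
\end{gather*}

\begin{proposition}[Destabilizing drift]\label{prop:conv}
Let $1/\bar\Omega_h<L\leq\delta^2$, $n=\bar n$ and $m=1$. For every law with preview $h$, there are an admissible trajectory and an initial state for which $x(t)$ is unbounded.
\end{proposition}

The plant is a delay line with gains $\bar g_{\bar n},\dots,\bar g_1$, listed from the input onward. Consecutive squared gains differ by $\bar\mu$, which provides the margin. A single varying entry closes a loop around the part of the line that amplifies signals and that an informed input cannot reach in time. The gain of this part is $\bar\Omega_h$, which has the same form as \eqref{defN}. A law with preview zero knows $\Theta(0)$, so the converse also covers schemes that are given an initial gain, as in \cite{LCE}.

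\section{Numerical example}\label{sec:num}
We evaluate the explicit bounds for $a=2$ and $\delta=0.1$, using \eqref{riemann} in the Appendix. Here $\bar n=327$, and Proposition~\ref{prop:conv} gives
\[
L_0\leq\exp(-101),\qquad L_{100}\leq\exp(-41).
\]
Thus a drift of $10^{-43}$ per step can defeat every causal controller, although each frozen pair stays controllable under all perturbations of norm less than $0.1$.

In the other direction, $\kappa=401$, $R=108$ and $N=510$. Proposition~\ref{prop:preview} gives
\[
L_0\geq\exp(-235),\qquad L_{409}\geq2\cdot510^{-4}>10^{-11}.
\]
Preview therefore gains more than thirty orders of magnitude. The leading term $J(a^2)/\delta^2$ is about $127$, so the lower-order terms in our bounds are still substantial at this value of $\delta$.

\section{Conclusion}\label{sec:con}
For noise-free LTV systems with a fixed norm bound $a>1$ and a small frozen-time margin $\delta$, we have found the worst-case exponent of the tolerable drift for every preview. Without preview it equals $J(a^2)/\delta^2$, and a data-driven law attains it in subexponential dimension. The extremal plants have about $a^2/\delta^2$ states, and the sharp tolerance in smaller dimensions is not determined here. It also remains open whether the exponent can be attained from data by convex optimization alone.

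\appendix

\textit{Proof of Lemma~\ref{lem:gauss}.} Let $\zeta$ be a standard complex Gaussian variable, so that $\E[\zeta^k\bar\zeta^{\,l}]=k!\,\mathbf 1_{k=l}$. Put
\[
\phi:=\sum_{k=0}^{N-1}\frac{\zeta^k}{\sqrt{k!}}\,v_k,\qquad s:=\sqrt\mu\,\bar\zeta.
\]
Then $\E|F\phi|^2=\sum_k|Fv_k|^2$ for every constant matrix $F$. Moreover,
\begin{align*}
\E|s\phi|^2&=\mu\sum_k(k+1)|v_k|^2\\
&=\mu|v|^2+\sum_kg_{k+1}^2|v_{k+1}|^2,\\
\E\big[(A^\top\phi)^*s\phi\big]&=\sum_kg_{k+1}(A^\top v_k)^\top v_{k+1}.
\end{align*}
Expanding the square gives
\[
\E|(A^\top-sI)\phi|^2=\mu|v|^2+\sum_k|A^\top v_k-g_{k+1}v_{k+1}|^2.
\]
Taking expectations in \eqref{hautus} proves the first inequality. The second follows from $\delta^2\geq a^2/(\kappa-1)$.\hfill$\square$

\medskip
\textit{Proof of Proposition~\ref{prop:resp}.} Write $[A_k\ B_k]:=\Theta(N-1-k)$. Let $\calH$ map $v\in(\R^n)^N$ to the collection of vectors
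\begin{align*}
&A_k^\top v_k-g_{k+1}v_{k+1},&&0\leq k\leq N-2,\\
&B_k^\top v_k,&&0\leq k\leq N-1.
\end{align*}
Let $\calH_0$ be the same map with every $[A_k\ B_k]$ replaced by $[A\ B]:=\Theta(0)$.

We first bound $\calH_0$ from below. The left side of \eqref{weighted} equals $|\calH_0v|^2+|A^\top v_{N-1}|^2$, so
\begin{equation}\label{step1}
\frac a\kappa|v|\leq|\calH_0v|+a|v_{N-1}|.
\end{equation}
Put $f_k:=A^\top v_k-g_{k+1}v_{k+1}$. Since $g_{\kappa+j}=a\sqrt{1+j/\kappa}$, for $1\leq j\leq R$ we have
\[
a|v_{\kappa+j}|\leq(1+j/\kappa)^{-1/2}\big(a|v_{\kappa+j-1}|+|f_{\kappa+j-1}|\big).
\]
Iterating, and using \eqref{defR} and the Cauchy--Schwarz inequality, we obtain
\[
a|v_{N-1}|\leq\frac a{2\kappa}|v|+\sqrt R\,|\calH_0v|.
\]
Insert this into \eqref{step1}. As $\kappa(1+\sqrt R)\leq\kappa(1+R)\leq N^2/4$, it follows that $|\calH_0v|\geq2aN^{-2}|v|$.

The map $\calH-\calH_0$ acts separately on each $v_k$, so its norm is at most $LN\leq aN^{-2}$. Hence $|\calH v|\geq aN^{-2}|v|$. Consequently $\calH^\top$ is onto and has a right inverse of norm at most $N^2/a$.

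Let $\gamma_k:=g_1\cdots g_k$, with $\gamma_0=1$, and let $k_0:=N-1-h'$. Note that $h'\geq0$, because $1/\mu<\kappa$. The right inverse provides $(\xi,\eta)$ with $|(\xi,\eta)|\leq N^2\gamma_{k_0}|w|/a$ and
\[
A_k\xi_k+B_k\eta_k-g_k\xi_{k-1}=-\mathbf 1_{k=k_0}\gamma_{k_0}w
\]
for $0\leq k<N$, where $\xi_{-1}=\xi_{N-1}=0$. Define
\[
z(N-1-k):=(\xi_k,\eta_k)/\gamma_k,\qquad x(N):=0.
\]
Then $x(0)=0$, and dividing the $k$th equation by $\gamma_k$ gives \eqref{resp}.

Finally, $\gamma_k$ is smallest at $k_*:=\lfloor1/\mu\rfloor$, and $k_0=\max\{N-1-h,k_*\}$. Therefore $\gamma_{k_0}/\gamma_{k_*}=\Omega_h$, which proves \eqref{respbound}.\hfill$\square$

\medskip
\textit{Proof of Proposition~\ref{prop:gain}.} Consider minimizing $\sum_{t\geq0}\beta^{-t}|z(t)|^2$ for the constant plant $\Theta$ from the initial state $x$. This is the linear-quadratic problem with identity weights for the controllable pair $\beta^{-1/2}\Theta$. Its value $x^\top Px$ and its optimal gain $K$ satisfy \eqref{bellman}, and $P\succeq I$.

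Apply Proposition~\ref{prop:resp} to the constant trajectory with $h=0$ and $w=Ax$, and replace the initial state $0$ by $x$. The result is an undisturbed trajectory from $x$ that reaches zero at time $N$. Since $\beta^{-(N-1)}<3$, its cost is at most
\[
3(1+N^4\Omega_0^2)|x|^2\leq\sigma|x|^2.
\]
Thus $P\preceq\sigma I$. Under the premise of \eqref{contract}, the Cauchy--Schwarz inequality and \eqref{bellman} give
\begin{align*}
|P^{1/2}y|&\leq|P^{1/2}\Theta Gx|+\sqrt\sigma\,r|Gx|\\
&\leq(\beta+\sigma r^2)^{1/2}|P^{1/2}x|.
\end{align*}
This proves \eqref{contract}.\hfill$\square$

\medskip
\textit{Proof of Corollary~\ref{cor:lmi}.} Let $\Theta:=\Theta(iT)$, $P_i:=P(\Theta)$ and $K_i:=K(\Theta)$. Condition \eqref{side} holds because $\lambda^{-T/2}\geq\exp(T/(4N))\geq\sigma$.

By \eqref{bellman}, the matrix
\[
\begin{bmatrix}G\\ \beta^{-1/2}P_i^{1/2}\Theta G\end{bmatrix}Q^{1/2}
\]
has orthonormal columns. Applying its transpose to $(\eta,\sqrt\beta\,Q^{1/2}\xi)$ gives, for all $\xi$ and $\eta$,
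\begin{equation}\label{dual}
|Q^{1/2}G^\top(\Theta^\top\xi+\eta)|^2\leq\beta\xi^\top Q\xi+|\eta|^2.
\end{equation}
By Assumption~\ref{ass:L}, the squared Frobenius norm of $W:=X_i^+-\Theta Z_i$ is at most $\pi_i$. With $\tilde\eta:=\eta_1-\Theta^\top\xi$, it follows that
\begin{align*}
|(X_i^+)^\top\xi-Z_i^\top\eta_1|^2&=|W^\top\xi-Z_i^\top\tilde\eta|^2\\
&\geq\tfrac12\rho|\tilde\eta|^2-\pi_i|\xi|^2.
\end{align*}
Use \eqref{dual} with $\eta=\tilde\eta+\eta_2$, note that $|\eta|^2\leq2|\tilde\eta|^2+2|\eta_2|^2$, and take $\alpha_1=4/\rho$ and $\alpha_2=2$. Since $(\lambda-\beta)Q\succeq r^2I$, the left side of \eqref{lmi} is at least
\[
\big(r^2-8\pi_i/\rho-2L^2T^2\big)|\xi|^2,
\]
which is non-negative by \eqref{datacond}.\hfill$\square$

\medskip
\textit{Proof of Proposition~\ref{prop:preview}.} The bound on $L$ implies $L\leq aN^{-3}$, so the responses exist. By induction, $w_\tau$ and $z^\tau$ depend only on $x(0)$ and $\Theta(0),\dots,\Theta(\tau+h')$. Hence the law has preview $h$. For all $t\in\N$,
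\[
x^\tau(t+1)=\Theta^\tau(t)z^\tau(t)+\mathbf 1_{t=\tau+h'}\,w_\tau.
\]
Let $x^{\rm f}(t)$ be the free response from $x(0)$ for $t\leq h'$, and zero afterwards. Put $\tilde x:=x^{\rm f}+\sum_\tau x^\tau$. Then $\tilde x(0)=x(0)$ and
\begin{align*}
&\tilde x(t+1)-A(t)\tilde x(t)-B(t)u(t)\\
&\quad=\mathbf 1_{t\geq h'}\,w_{t-h'}-\mathbf 1_{t=h'}\,w_0\\
&\qquad-\sum_{j<t-h'}\big(\Theta(t)-\Theta(j+h')\big)z^j(t).
\end{align*}
The right side vanishes by \eqref{wrec}, so $x=\tilde x$.

Only the terms with $\tau-j<N$ contribute to \eqref{wrec}. By Assumption~\ref{ass:L} and \eqref{respbound},
\[
|w_\tau|\leq\frac{LN^2}{2}\cdot\frac{N^2\Omega_h}{a}\max_j|w_j|\leq\frac12\max_j|w_j|,
\]
where the maximum is over $j\geq0$ with $\tau-N<j<\tau$. Induction gives
\[
|w_\tau|\leq2^{-\tau/N}|w_0|\leq2^{-\tau/N}a^N|x(0)|.
\]
At time $t$, only the responses with $t-N<\tau\leq t$ can be nonzero, and each satisfies \eqref{respbound}. This proves \eqref{pges} with $c_3=0$.\hfill$\square$

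\medskip
\textit{Proof of Proposition~\ref{prop:dd}.} Fix a period $iT\leq t<(i+1)T$. Throughout it,
\begin{equation}\label{frozen}
|x(t+1)-\Theta(iT)z(t)|\leq LT|z(t)|,
\end{equation}
so $\Theta(iT)$ is feasible in Line~\ref{line:select}.

Call $t$ a \emph{rejection} if the test in Line~\ref{line:test} is met. In that case $z(t)\neq0$, and we put $\hat z_t:=z(t)/|z(t)|$. We claim that the period contains fewer than $M$ rejections. Consider one of the first $M$, with $\hat\Theta$ and $\calD$ taken before their update, and let
\[
E:=\hat\Theta-\Theta(iT),\qquad S:=\nu I+\sum_{j\in\calD}\hat z_j\hat z_j^\top.
\]
We have $\Vert E\Vert\leq2a$. Line~\ref{line:select} and \eqref{frozen} give $|E\hat z_j|\leq2LT$ for $j\in\calD$. Hence
\[
\Vert ESE^\top\Vert\leq4a^2\nu+4L^2T^2M\leq\frac{r^2}8+\frac{r^2}9<\frac{r^2}4.
\]
On the other hand, $|E\hat z_t|\geq r-LT\geq r/2$, and
\[
|E\hat z_t|^2\leq\Vert ESE^\top\Vert\,\hat z_t^\top S^{-1}\hat z_t.
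\]
Thus $\hat z_t^\top S^{-1}\hat z_t>1$, and adding $t$ to $\calD$ at least doubles $\det S$. After $M$ rejections, the arithmetic-geometric mean inequality would give
\[
2^M\leq\det(S/\nu)\leq(1+\ell/\nu)^{n+m}<2^M.
\]
This contradiction proves the claim.

Let $V(t):=x(t)^\top P(\hat\Theta)x(t)$, where $\hat\Theta$ is the model used for $u(t)$. If $t$ is not a rejection, then \eqref{contract} gives $V(t+1)\leq\lambda V(t)$. At a rejection, \eqref{bellman} gives
\[
V(t+1)\leq\sigma a^2|z(t)|^2\leq\sigma a^2V(t).
\]
Over a full period, $V$ is therefore multiplied by at most $(\sigma a^2)^M\lambda^{T-M}\leq\exp(-1)$. Within a period it grows by at most $(\sigma a^2)^M$. Since $|x|^2\leq V\leq\sigma|x|^2$, we obtain \eqref{pges} with $c_3=0$.\hfill$\square$

\medskip
\textit{Proof of Proposition~\ref{prop:conv}.} Let
\[
A:=\sum_{k=1}^{n-1}\bar g_ke_ke_{k+1}^\top,\qquad B:=\bar g_ne_n.
\]
The matrices $AA^\top+BB^\top$ and $A^\top A$ are diagonal, with $k$th entries $\bar\mu k$ and $\bar\mu(k-1)$. Hence $\Vert[A\ B]\Vert\leq a-\delta^2$ and, for all $s\in\C$,
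\begin{multline*}
(A-sI)(A-sI)^*+BB^\top\\=(A-sI)^*(A-sI)+\bar\mu I\succeq(\delta+\delta^2)^2I.
\end{multline*}
Every real matrix within distance $\delta^2$ of $[A\ B]$ thus belongs to $\calM$.

Put $q:=\lceil1/\bar\mu\rceil$, $p:=n-h-1$ and $D:=p-q+1$. Since $\bar\Omega_h>1$, we have $p>q$, $D\geq2$ and $\bar\Omega_h=\bar g_q\cdots\bar g_{p-1}$. Consider
\[
A(t):=A+\varepsilon(t)Le_pe_q^\top,\qquad B(t):=B,
\]
where $\varepsilon(t)\in\{-1,1\}$ at multiples of $D$, and $\varepsilon(t)=0$ otherwise. Every choice of signs gives an admissible trajectory.

Take $x(0)=e_q$ and let $y_i:=x_q(iD)$. Rows $q,\dots,p$ of \eqref{sys} give
\begin{equation}\label{loop}
y_{i+1}=\bar\Omega_h\big(\bar g_px_{p+1}(iD)+\varepsilon(iD)Ly_i\big).
\end{equation}
Rows $p+1,\dots,n$ show that $x_{p+1}(t)=0$ for $t\leq h$, and that $x_{p+1}(t)$ is a fixed multiple of $u(t-h-1)$ for $t>h$. For a given law with preview $h$, this input is determined by $\varepsilon(0),\dots,\varepsilon(t-1)$. By induction using \eqref{loop}, both $x_{p+1}(iD)$ and $y_i$ are determined by the signs before time $iD$.

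We may therefore choose the signs successively so that the two terms in \eqref{loop} never have opposite signs. Then $|y_i|\geq(L\bar\Omega_h)^i$, which is unbounded.\hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{thm:main}.} We first show that $L_h\leq2a$ for small $\delta$. Let $n=2$, let $A$ exchange the two coordinates, and let $B(t)$ equal $\sqrt{a^2-1}\,e_1$ for even $t$ and $\sqrt{a^2-1}\,e_2$ for odd $t$. Both frozen pairs are controllable and have norm $a$. The trajectory is thus admissible for $L=2a$ and small $\delta$. Every input gives $x_1(2k)=x_1(0)$, which rules out \eqref{pges}.

The admissible class grows with $L$. If $\bar\Omega_h>\delta^{-2}$, Proposition~\ref{prop:conv} therefore gives $L_h\leq1/\bar\Omega_h$. Otherwise we use $L_h\leq2a$. Together with Proposition~\ref{prop:preview}, this yields, for all $h$,
\begin{equation}\label{twosided}
\frac a{N^4\Omega_h}\leq L_h\leq\frac{2a}{\delta^2\bar\Omega_h}.
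\end{equation}

It remains to estimate the products. For $k\leq\kappa$, we have $\sum_{j=1}^k\ln(1+j/\kappa)\geq k^2/(4\kappa)$. Hence $R=O(\omega)$ and
\[
N=a^2/\delta^2+O(\omega),\qquad\bar n=a^2/\delta^2+O(1/\delta).
\]
Both $\mu$ and $\bar\mu$ are $\delta^2(1+O(\delta))$. Comparison of a monotone sum with its integral gives, for every $\theta>0$ and integer $k$,
\begin{equation}\label{riemann}
\frac{J(\theta k)}\theta\leq\sum_{j=1}^k\ln\max\{1,\sqrt{\theta j}\}\leq\frac{J(\theta(k+1))}\theta.
\end{equation}
The function $J$ is bounded and Lipschitz on $(-\infty,2a^2]$. Thus, uniformly for $h\leq2a^2/\delta^2$, both $\ln\Omega_h$ and $\ln\bar\Omega_h$ equal
\[
J(a^2-h\delta^2)/\delta^2+O(\omega).
\]
For larger $h$, the two logarithms and $J(a^2-h\delta^2)$ all vanish. Now (i) follows from \eqref{twosided}.

For (ii), note that $\Omega_h=1$ as soon as
\[
h\geq N-1-1/\mu=(a^2-1)/\delta^2+O(\omega),
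\]
and that $N^4=O(\delta^{-8})$.

For (iii), a data-driven law has preview zero, and $\bar n+1\leq d$. As $\bar\Omega_0>\delta^{-2}$ for small $\delta$, Proposition~\ref{prop:conv} gives $L_d^{\rm dd}\leq1/\bar\Omega_0$. Conversely, $\ln\sigma$ and $\ell$ are $O(\delta^{-2})$. For $n+m\leq d$, it follows that $M=O(d\delta^{-2})$ and $T=O(d\delta^{-6})$, while $1/r=O(\delta^{-5}\Omega_0)$. Proposition~\ref{prop:dd} then gives
\[
1/L_d^{\rm dd}=O\big(d^{3/2}\delta^{-12}\Omega_0\big).
\]
Taking logarithms completes the proof.\hfill$\square$

\end{document}
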